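# Potential Function Rules and Margin Distribution: An Elementary Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A potential function classifier assigns an observation to the class whose training points exert the largest total potential on it. Teng, Chen, and Dang bounded the error probability of this classifier in terms of its leave-one-out margins. We give a short, self-contained proof of their bound. Exchanging one training point with a test point yields a recursion between two tail probabilities, and an induction finishes the argument. The proof uses no martingale and no moment generating function, and it quotes no concentration inequality. It gives the bound under the original hypotheses, with smaller constants.

*Keywords:* Multiclass classification, potential function rules, margin distribution, leave-one-out estimates, generalization bounds, exchangeable pairs

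## 1. Introduction

One charge among many has little effect on an electric field. The same is true of one training point in a *potential function rule* (PFR), a classifier modeled on such fields by Aizerman, Braverman, and Rozonoer [1]. It is therefore natural to assess a PFR by removing each training point in turn and recording how decisively the others classify it. The main theorem of Teng, Chen, and Dang [13, Theorem 4] justifies this practice, for any number of classes and any distribution. In this article we prove that theorem from first principles. We begin with the earlier work closest to our argument.

### *1.1. Stability and Bounded Differences*

Devroye and Wagner [6] studied leave-one-out estimates for PFRs in 1979. Bousquet and Elisseeff [3] later gave a general method for stable learning algorithms, which covers leave-one-out estimates and clipped margin losses. One shows that a single training point has little effect on the gap between the true and the estimated loss, and then applies McDiarmid's inequality [9]. The proof in [13] is of this type. It splits the gap into three terms and applies McDiarmid's inequality to two of them.

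Feldman and Vondrák [7] improved the dependence on the stability parameter by drawing many independent training sets and selecting one with the exponential mechanism of differential privacy. Further improvements appeared in [8, 4], and Nguyen-Cung and Nguyen [10, 11] recently removed the remaining logarithmic factor. These works aim at the best order of magnitude, and their proofs are correspondingly longer.

### *1.2. Exchangeable Pairs and Tail Recursions*

Exchanging a training point with a test point is the usual way to compute an expected generalization gap [3], and a weighted form of this exchange is used in [7]. Chatterjee [5] showed that exchangeable pairs also yield concentration, through a differential inequality for the moment generating function. For variables with a bounded size bias coupling, Arratia and Baxendale [2, Lemma 2.1] avoided the moment generating function by comparing tail probabilities a fixed distance apart and iterating.

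Our proof combines these ideas. We apply the exchange identity underlying [5] to the indicator of a tail event, and then iterate in the manner of [2]. The resulting tail estimate could also be deduced, with a better constant, from [5, Theorem 1.5]. What we contribute is its direct proof and the observation that it suffices for the theorem of [13], constants included.

### *1.3. An Overview of the Article*

The article makes two contributions.

- *An elementary proof of the margin bound for PFRs.* The probabilistic part consists of one exchange of two points and one induction.
- *A smaller bound from the same proof.* For a desired margin $\alpha\le1$, the coefficient $1+4/\alpha$ in [13] becomes $2\sqrt{1+4/\alpha}$.

Section 2 defines the classifier and its margins. Section 3 states the bound. Section 4 compares the proof with earlier ones, and Section 5 concludes. The complete proof is in the Appendix.

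## 2. Potential Function Rules and Their Margins

Let $\mathbb X$ be a measurable space, let $\mathbb K=\{1,\dots,K\}$ with $K\ge2$, and fix a measurable *point potential function* $\psi:\mathbb X\times\mathbb X\to[0,1]$. We write $w=(\mathbf x,z)\in\mathbb X\times\mathbb K$ for a labeled point. A sample is a finite list of labeled points, with repetitions allowed. Throughout, $[a]_+=\max\{a,0\}$, and $I(\cdot)$ is the indicator of an event.

**Definition 1 (Potential Function Classifier).** *For a nonempty sample $\mathcal T$, the potential of class $k$ and the associated classifier are*

$$
\phi_k(\mathbf x,\mathcal T)=\frac1{|\mathcal T|}\sum_{(\mathbf x',z')\in\mathcal T,\ z'=k}\psi(\mathbf x,\mathbf x'),
\qquad
f_{\mathcal T}(\mathbf x)\in\operatorname*{argmax}_k\phi_k(\mathbf x,\mathcal T).
$$

*Ties may be broken by any measurable rule, deterministic or random.*

Let $\mathcal S=(w_1,\dots,w_\ell)$ be the training sample, and let $\mathcal S(i)$ be $\mathcal S$ with $w_i$ deleted. We take $\ell\ge2$, so that the potentials of $\mathcal S(i)$ are defined.

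**Definition 2 (Margin and Margin Shortage).** *Let $\phi_{(K-1)}$ be the second largest of $\phi_1,\dots,\phi_K$, counted with multiplicity. The margin of $w=(\mathbf x,z)$, and the shortage of $w_i$ relative to a desired margin $\alpha>0$, are*

$$
\gamma(w,\mathcal T)=\phi_z(\mathbf x,\mathcal T)-\phi_{(K-1)}(\mathbf x,\mathcal T),
\qquad
\xi_i=\min\{\alpha,[\alpha-\gamma(w_i,\mathcal S(i))]_+\}.
$$

## 3. A Generalization Bound for Potential Function Classifiers

**Theorem 1.** *Let $w_1,\dots,w_\ell$ and $(\mathbf x,z)$ be drawn independently from a distribution $F$ on $\mathbb X\times\mathbb K$. Fix $\alpha>0$ and $\delta\in(0,1)$, and put $b=\min\{1,1/\alpha\}$. With probability at least $1-\delta$ over $\mathcal S$,*

$$
\Pr[z\ne f_{\mathcal S}(\mathbf x)\mid\mathcal S]\le\frac1\ell\sum_{i=1}^\ell\frac{\xi_i}\alpha+\frac1{(\ell-1)\alpha}+\sqrt{4b\Big(1+\frac4\alpha\Big)}\sqrt{\frac{\ln(2/\delta)}{2\ell}},\tag{1}
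$$

*and consequently*

$$
\Pr[z\ne f_{\mathcal S}(\mathbf x)\mid\mathcal S]\le\frac1\ell\sum_{i=1}^\ell\frac{\xi_i}\alpha+\frac2{\ell\alpha}+\Big(1+\frac4\alpha\Big)\sqrt{\frac{\ln(2/\delta)}{2\ell}}.\tag{2}
$$

The Appendix contains the proof. Inequality (2) is exactly Theorem 4 of [13]. It follows from (1) because $1/(\ell-1)\le2/\ell$ and $4b\le1+4/\alpha$.

The two bounds differ most when $\alpha$ is small. For $\ell=50{,}000$, $\alpha=0.01$, and $\delta=0.05$, the last term is about $2.44$ in (2) and about $0.24$ in (1). The order of (1) is not new: it follows from [7] with a larger constant, and the results of [10, 11] give a better order for small $\alpha$.

## 4. A Comparison with Earlier Proofs

The simplest earlier route to (2) that we know is the argument of Bousquet and Elisseeff [3], carried out directly for PFRs. It needs one application of McDiarmid's inequality, where [13] uses two. That route and ours share two elementary steps. The error probability is bounded in terms of a leave-one-out gap $D$, and replacing one training point is shown to move $D$ by at most $c=(1+4/\alpha)/\ell$.

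The routes differ in how they bound the tail of $D$, which is the whole probabilistic content of the theorem. The earlier one leaves this to McDiarmid's inequality. The standard proof of that inequality decomposes $D$ into $\ell$ martingale differences and bounds their conditional ranges. It then proves Hoeffding's lemma, applies it $\ell$ times, and optimizes an exponential Markov inequality.

We replace all of these steps by the inequality

$$
\Pr[D>t+c]\le\Big(1-\frac tb\Big)\Pr[D>t],\qquad t\ge0,\tag{3}
$$

which is proved in the single display (A.2). It says that a step of length $c$ beyond level $t$ removes at least a fraction $t/b$ of the remaining tail. Multiplying these factors gives Gaussian decay.

This shortcut exists because $D$ is already an average of bounded terms, each of which has mean zero in its own training point. There is no need to build a second, martingale decomposition. The same observation explains the gain in (1): our exponent is $t^2/(2bc)$, while McDiarmid's is $2t^2/(\ell c^2)$.

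We also shorten the shared steps. We use unnormalized potentials and compare the true class with its strongest competitor, as is customary for voting classifiers [12]. One training point then affects only one class. This removes the order statistics lemma and the case analyses of [13, Lemmas 1 and 2].

## 5. Conclusions

The margin bound for multiclass PFRs follows from two facts. A training point changes one unnormalized class potential by at most one, and a point left out of the training sample is exchangeable with a test point. Used directly, these facts give the theorem of Teng, Chen, and Dang in full, with a better dependence on the desired margin.

## Appendix A.

We first prove the tail estimate. Below, $\mathcal S=(w_1,\dots,w_\ell)$ is an i.i.d. sample from $F$, and $\mathbb E_w$ denotes expectation over $w\sim F$ with $\mathcal S$ held fixed.

**Lemma 1.** *Let $b,c>0$. Let $u(w,\mathcal T)\in[0,b]$ be a measurable function of a point $w$ and a sample $\mathcal T$ of size $\ell-1$, invariant under reordering $\mathcal T$. Put*

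$$
d_i=u(w_i,\mathcal S(i))-\mathbb E_w\,u(w,\mathcal S(i)),\qquad D=\frac1\ell\sum_{i=1}^\ell d_i.\tag{A.1}
$$

*If replacing $w_1$ always changes $D$ by at most $c$, then $\Pr[D>t]\le2e^{-t^2/(2bc)}$ for all $t\ge0$.*

**Proof:** Write $G(t)=\Pr[D>t]$ and $U=u(w_1,\mathcal S(1))$. Draw $w_0\sim F$ independently of $\mathcal S$, and let $U'$ and $D'$ be the values of $U$ and $D$ when $w_0$ replaces $w_1$. For $t\ge0$,

$$
\begin{aligned}
t\,G(t)\le\mathbb E[D\,I(D>t)]
&=\mathbb E[(U-U')\,I(D>t)]\\
&=\mathbb E\big[U\,\big(I(D>t)-I(D'>t)\big)\big]\\
&\le b\,\big(G(t)-G(t+c)\big).
\end{aligned}\tag{A.2}
$$

For the first equality, $D$ is symmetric in $w_1,\dots,w_\ell$, so $\mathbb E[d_iI(D>t)]$ is the same for every $i$; and $d_1=\mathbb E[U-U'\mid\mathcal S]$. For the second, exchanging $w_0$ and $w_1$ preserves the joint distribution and turns $(U',D)$ into $(U,D')$. The last line holds because $0\le U\le b$ and because $D>t+c$ implies $D'>t$.

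Rearranging (A.2) gives (3), and hence $G(t+c)\le e^{-t/b}G(t)$. The function

$$
H(t)=e^{t/(2b)}\,e^{-t^2/(2bc)}
$$

satisfies $H(t+c)=e^{-t/b}H(t)$, and $H\ge1\ge G$ on $[0,c]$. By induction in steps of length $c$, we have $G\le H$ on $[0,\infty)$. For $t\le b$ this proves the claim, since $e^{1/2}<2$. For $t>b$ we have $G(t)=0$, since $D\le b$. □

**Proof of Theorem 1:** For $w=(\mathbf x,z)$, define the lead of the true class by

$$
m(w,\mathcal T)=|\mathcal T|\,\phi_z(\mathbf x,\mathcal T)-\max_{k\ne z}|\mathcal T|\,\phi_k(\mathbf x,\mathcal T).
$$

Inserting a point into $\mathcal T$ raises one of the sums $|\mathcal T|\phi_k$ by at most $1$ and leaves the others unchanged. Hence *an insertion or a deletion changes $m$ by at most $1$.* If $\phi_z$ is a largest potential, then $m=|\mathcal T|\gamma$. Otherwise neither $m$ nor $\gamma$ is positive. So, with $\beta=1/((\ell-1)\alpha)$, we may define for $|\mathcal T|=\ell-1$

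$$
u(w,\mathcal T)=\min\{1,\beta\,[m(w,\mathcal T)]_+\}=\min\{1,[\gamma(w,\mathcal T)]_+/\alpha\}.
$$

Then $u(w_i,\mathcal S(i))=1-\xi_i/\alpha$, and $0\le u\le b$ because $\gamma\le1$. Define $d_i$ and $D$ by (A.1).

We first bound the error probability in terms of $D$. If $f_{\mathcal S}$ misclassifies $w$, then $m(w,\mathcal S)\le0$, so $m(w,\mathcal S(i))\le1$ and $u(w,\mathcal S(i))\le\beta$. Since $u\le1$ always, every $w$ satisfies

$$
I(z\ne f_{\mathcal S}(\mathbf x))\le1-u(w,\mathcal S(i))+\beta.
$$

Taking expectations given $\mathcal S$ and averaging over $i$ yields

$$
\Pr[z\ne f_{\mathcal S}(\mathbf x)\mid\mathcal S]\le\frac1\ell\sum_{i=1}^\ell\frac{\xi_i}\alpha+\beta+D.\tag{A.3}
$$

Now replace $w_1$ by any other point. The sample $\mathcal S(1)$ is unaffected, so $d_1$ changes by at most $1$. For $i>1$, the sample $\mathcal S(i)$ undergoes one insertion and one deletion, so each of the two terms of $d_i$ changes by at most $2\beta$. Thus $D$ changes by at most

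$$
c=\frac{1+4\beta(\ell-1)}\ell=\frac1\ell\Big(1+\frac4\alpha\Big).
$$

By Lemma 1, $D\le\sqrt{2bc\ln(2/\delta)}$ with probability at least $1-\delta$. Substituting into (A.3) gives (1), and hence (2). □
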